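# The limit of the self-adaptive algorithm for split feasibility problems: a sharp threshold of predictability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-adaptive CQ algorithm solves a consistent split feasibility problem without knowledge of the operator norm, but its convergence theory does not say which solution it finds. Let $\rho\in(0,4)$ be its relaxation parameter, and let $\Delta$ be the distance from the starting point $x_0\in C$ to the solution set. We prove in Hilbert spaces that the weak limit lies within $\frac{\sqrt\rho}{2}\Delta$ of an explicit convex combination of the nearest solution and the limit of a gradient flow. For rational polyhedral data and constant rational $\rho$, the constant $\sqrt\rho/2$ is a computational threshold. If $c>\sqrt\rho/2$, the limit of the exact iteration can be predicted with error at most $c\Delta$ in polynomial time. If $c<\sqrt\rho/2$, every deterministic algorithm with this guarantee needs exponential time in the worst case, even when both constraint sets are boxes in a fixed dimension depending on $\rho$ and $c$. The lower bound uses no complexity-theoretic hypothesis.

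**MSC:** 47J25; 65K10; 90C25; 68Q17

**Keywords:** split feasibility problem; self-adaptive algorithm; Polyak step size; gradient flow; computational complexity

## 1 Introduction

The split feasibility problem of Censor and Elfving [1] is a standard model in image reconstruction and radiation therapy planning. It typically has many solutions, so the result of a computation depends on the algorithm as well as on the data. This paper studies the solution selected by the self-adaptive step size.

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, $C\subset H_1$ is nonempty, closed and convex, and $g:H_2\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex. We consider the problem
$$\text{find } x\in C \text{ such that } Ax\in\operatorname{argmin} g. \tag{1.1}$$
Its solution set $\Gamma$ is always assumed to be nonempty. Put
$$r(x)=(I-\operatorname{prox}_g)Ax,\qquad h(x)=\tfrac12\|r(x)\|^2 .$$

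**Remark 1.1** Problem (1.1) is the proximal split feasibility problem of [2] in which the first function is the indicator $\delta_C$; the proximal parameter is absorbed into $g$. If $g=\delta_Q$ for a closed convex set $Q$, it is the split feasibility problem $x\in C$, $Ax\in Q$.

Byrne's CQ algorithm [3] is the iteration
$$x_{n+1}=\operatorname{proj}_C\big(x_n-\tau_nA^*r(x_n)\big) \tag{1.2}$$
with $g=\delta_Q$ and a fixed step size in $(0,2/\|A\|^2)$. López, Martín-Márquez, Wang and Xu [4] removed the need to know $\|A\|$ by using a step size of Polyak's type [5].

**Self-adaptive algorithm** ([4]) Use (1.2) with
$$\tau_n=\rho_n\frac{h(x_n)}{\|A^*r(x_n)\|^2},\qquad 0<\rho_n<4. \tag{1.3}$$

Moudafi and Thakur [2] extended this rule to proximal problems. For (1.1) and $x_0\in C$, their algorithm is again (1.2)-(1.3).

**Theorem 1.2** ([2, 4]) *If $x_0\in C$ and $0<\inf\rho_n\le\sup\rho_n<4$, then the sequence (1.2)-(1.3) converges weakly to a point $x_\infty\in\Gamma$.*

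Yao, Yao, Abdou and Cho [6] added a regularizing term. Besides giving strong convergence, this identifies the limit. In the simplest case it is the minimum norm solution, which for rational polyhedral data can be computed in polynomial time. Theorem 1.2 provides no such description, and this leads to the following question:

*Without regularization, how much can be known in advance about the solution that the self-adaptive algorithm will find?*

Let $\Delta=\operatorname{dist}(x_0,\Gamma)$. Fejér monotonicity gives $\|x_\infty-\operatorname{proj}_\Gamma x_0\|\le\Delta$. Several negative results are known for related methods. Gradient descent on a convex function need not find the nearest minimizer; see Dauber et al. [7]. Predicting the solution found by Dantzig's simplex method is PSPACE-complete [8], and online gradient descent can encode polynomial space computations [9]. For nonconvex objectives, even finding an approximate fixed point of projected gradient descent is complete for PPAD $\cap$ PLS [10]. These hardness results imply intractability only under unproved hypotheses, and they do not address (1.2)-(1.3).

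Our purpose is to determine the accuracy with which $x_\infty$ can be predicted efficiently. For $x_0\in C$ and $0<\inf\rho_n\le\sup\rho_n\le\rho<4$, we prove that
$$\Big\|x_\infty-\Big(1-\frac\rho4\Big)u_\infty-\frac\rho4\operatorname{proj}_\Gamma x_0\Big\|\le\frac{\sqrt\rho}{2}\,\Delta, \tag{1.4}$$
where $u_\infty$ is the weak limit of the gradient flow from $x_0$. For rational polyhedral data, the center of this ball can be approximated in polynomial time to any fixed accuracy relative to $\Delta$.

Our main result is the converse. For every constant rational $\rho_n\equiv\rho$ and every $c<\sqrt\rho/2$, locating the limit of the exact iteration within $c\Delta$ requires exponential deterministic time in the worst case. This holds already for systems of linear inequalities with a fixed number of variables and constraints. For Polyak's classical choice $\rho=1$, the threshold is exactly one half of the distance to the solution set.

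## 2 Preliminaries

Define
$$\Phi(x)=\min_{q\in H_2}\big\{g(q)+\tfrac12\|Ax-q\|^2\big\}-\min g .$$
This function is nonnegative, convex and differentiable, with $\nabla\Phi=A^*r$. Its zeros in $C$ form $\Gamma$. If $g=\delta_Q$, then $\Phi=h$. Since $I-\operatorname{prox}_g$ is firmly nonexpansive,
$$\langle A^*r(x),x-z\rangle\ge\|r(x)\|^2\quad\text{whenever } Az\in\operatorname{argmin}g. \tag{2.1}$$
In particular, $A^*r(x)=0$ implies $r(x)=0$.

**Lemma 2.1** ([11, 12]) *For $x_0\in C$, the gradient flow $u'\in-\partial(\Phi+\delta_C)(u)$, $u(0)=x_0$, has a unique solution. It converges weakly to a point $u_\infty\in\Gamma$, which depends nonexpansively on $x_0$. For $v\in C$, $t\ge0$ and $\tau>0$,*
$$\|u(t+\tau)-v\|^2\le\|u(t)-v\|^2+2\tau\big(\Phi(v)-\Phi(u(t+\tau))\big). \tag{2.2}$$

Inequality (2.2) is the integrated subgradient inequality, combined with the fact that $\Phi\circ u$ is nonincreasing. Likewise, if $p^+=\operatorname{prox}_{\tau(\Phi+\delta_C)}p$, then
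$$\|p^+-v\|^2\le\|p-v\|^2+2\tau\big(\Phi(v)-\Phi(p^+)\big),\qquad v\in C. \tag{2.3}$$

A *polyhedral instance* consists of a rational matrix $A$, polyhedra $C,Q$ given by rational inequalities, and a rational point $x_0\in C$, with $g=\delta_Q$ and $\Gamma\ne\emptyset$. Its binary length is denoted by $L$. It is a *box instance* if $C$ and $Q$ are products of closed, possibly unbounded, intervals. Running times refer to deterministic multitape Turing machines.

**Lemma 2.2** ([13, 14])

(a) *There is a polynomial $P$ such that every polyhedral instance satisfies, with $\Lambda=2^{P(L)}$,*
$$\|A\|\le\Lambda,\qquad \operatorname{dist}(x,A^{-1}Q)\le\Lambda\|r(x)\|\ \text{ for all } x,\qquad \operatorname{dist}(x,\Gamma)\le\Lambda\|r(x)\|\ \text{ for } x\in C.$$

(b) *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

Part (a) is Hoffman's error bound together with the usual determinant estimates.

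The next lemma is a homogeneous form of the simulation of Turing machines by piecewise linear maps [15, 16]. We write $v_+$ for the componentwise positive part of $v$, and $o_j$ for the $j$th coordinate vector of $\mathbb R^D$.

**Lemma 2.3** *Let $J:\{0,1\}^*\to\{1,\dots,k\}$ be computable in time $2^{O(|w|+1)}$. There are a rational $D\times D$ matrix $W$, whose first $k$ columns vanish, and a polynomial time map $w\mapsto v_0\in\mathbb Q^D_{\ge0}$, with output length $O(|w|+1)$, such that the sequence $v_{n+1}=(Wv_n)_+$ has the following properties.*

(a) *It is bounded uniformly in $n$ and $w$.*

(b) *For some $1\le n_*\le2^{O(|w|+1)}$ we have $v_{n_*}=o_{J(w)}$, and the first $k$ coordinates of $v_n$ vanish for $n<n_*$.*

*Proof* After a polynomial slowdown and a recoding of the input of linear length, $J$ is computed by a machine with one two-way tape, alphabet $\{0,1\}$, blank symbol $0$, and halting states $1,\dots,k$ that give the answer.

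Encode the state by indicators $\chi_q$. Encode each half of the tape, read outward from the head, by a number $t=\sum_{i\ge0}a_i3^{-i}\in[0,3/2]$; the scanned cell belongs to the right half. Upon halting, set both numbers to zero.

In a nonhalting configuration, the sum $\iota$ of the nonhalting indicators equals $1$. The first symbol of $t$ is then
$$a_0=(2t-\iota)_+-(2t-2\iota)_+ .$$
Removing a known first symbol $a$ gives $3(t-a\iota)$, and prefixing $a$ gives $a\iota+t/3$.

Distinguish finitely many cases $\nu$ according to the state and the two first symbols. The indicator $\chi_\nu$ of a case is a conjunction of three bits, so it has the form $(\beta_1+\beta_2+\beta_3-2\iota)_+$. In case $\nu$, each coordinate of the next configuration is a rational linear function $F_\nu$ of the present one. For a sufficiently large constant $B$, this coordinate therefore equals
$$\sum_\nu\big(F_\nu-B(\iota-\chi_\nu)\big)_+ .$$

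Thus one machine step is a fixed composition of maps $v\mapsto(W_iv)_+$; nonnegative values can be copied from one layer to the next. Put the layers in disjoint blocks of coordinates, identify the output layer with the input layer, and list the halting indicators first. They are never read, so their columns vanish. This gives $W$. ∎

## 3 Main results

We first fix the form of the iteration.

**Algorithm 3.1** Let $x_0\in C$ and $0<\inf\rho_n\le\sup\rho_n\le\rho<4$. Compute $x_{n+1}$ by (1.2)-(1.3). If $r(x_n)=0$, put $\tau_n=1$, so that $x_{n+1}=x_n$. Denote the weak limit by $x_\infty$, and put $\Delta=\operatorname{dist}(x_0,\Gamma)$.

Comparing an iteration with a gradient flow through (2.2) is a classical technique [17, 18]. For the step size (1.3), a suitable weighting cancels the error term exactly.

**Theorem 3.2** *Let $\{x_n\}$ be generated by Algorithm 3.1, let $u$ be the gradient flow from $x_0$, and put $t_n=\sum_{i<n}\tau_i$. For every $z\in\Gamma$, the sequence*
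$$E_n=\Big(1-\frac\rho4\Big)\|x_n-u(t_n)\|^2+\frac\rho4\|x_n-z\|^2$$
*is nonincreasing. Consequently, (1.4) holds.*

*Proof* Write $a=\rho/4$, $r_n=r(x_n)$ and $u_n=u(t_n)$. By (1.3), $\tau_n^2\|A^*r_n\|^2\le2a\tau_n\|r_n\|^2$. Hence, for $v\in C$,
$$\|x_{n+1}-v\|^2\le\|x_n-v\|^2-2\tau_n\langle A^*r_n,x_n-v\rangle+2a\tau_n\|r_n\|^2 .$$
Taking $v=z$ and using (2.1), we get
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2(1-a)\tau_n\|r_n\|^2. \tag{3.1}$$
Next take $v=u_{n+1}$. The convexity of $\Phi$, followed by (2.2) with the test point $x_n$, gives
$$\begin{aligned}\|x_{n+1}-u_{n+1}\|^2&\le\|x_n-u_{n+1}\|^2+2\tau_n\big(\Phi(u_{n+1})-\Phi(x_n)\big)+2a\tau_n\|r_n\|^2\\&\le\|x_n-u_n\|^2+2a\tau_n\|r_n\|^2 .\end{aligned} \tag{3.2}$$
Adding $a$ times (3.1) to $1-a$ times (3.2) yields $E_{n+1}\le E_n$.

For $z=\operatorname{proj}_\Gamma x_0$, it follows that
$$\|x_n-(1-a)u_n-az\|^2\le E_n\le E_0=a\Delta^2 .$$
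Since $\tau_n\ge\rho_n/(2\|A\|^2)$ whenever $r_n\neq0$, we have $t_n\to\infty$. Theorem 1.2, Lemma 2.1 and the weak lower semicontinuity of the norm now give (1.4). ∎

We say that an algorithm *predicts the limit with accuracy $c$* on a class of instances if, for each of them, it returns a rational point $\hat x$ with $\|\hat x-x_\infty\|\le c\Delta$.

**Theorem 3.3** *Fix a rational $\rho\in(0,4)$, and let $1/\delta$ be a positive integer. On polyhedral instances, the limit of Algorithm 3.1 can be predicted with accuracy $\sqrt\rho/2+\delta$ in time polynomial in $L$ and $1/\delta$. The same prediction is valid for all sequences $\{\rho_n\}$ allowed in Algorithm 3.1.*

*Proof* By Lemma 2.2(b), we can compute $z=\operatorname{proj}_\Gamma x_0$ and $\Delta^2$ exactly. We may assume that $\Delta>0$. In view of (1.4), it suffices to approximate $u_\infty$ within $\delta\Delta$. We use an implicit Euler estimate of the type given in [17]. Set
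$$\xi=\delta^2/32,\qquad \sigma_i=\xi\Lambda^{-2}(1+\xi)^i,\qquad s_N=\sum_{i<N}\sigma_i,$$
and let $p_0=x_0$ and $p_{i+1}=\operatorname{prox}_{\sigma_i(h+\delta_C)}p_i$.

Inequality (2.3) with $v=z$ gives $2\sum_i\sigma_ih(p_{i+1})\le\Delta^2$. Also $2h(p_0)\le\Lambda^2\Delta^2$. Add (2.2) with $v=p_i$ to (2.3) with $v=u(s_{i+1})$, and sum over $i$. Summation by parts gives
$$\|p_N-u(s_N)\|^2\le2\sum_{i<N}\sigma_i\big(h(p_i)-h(p_{i+1})\big)\le2\sigma_0h(p_0)+2\xi\sum_i\sigma_ih(p_{i+1})\le2\xi\Delta^2 .$$

By (2.2), $2t\,h(u(t))\le\Delta^2$, and the distance from $u(t)$ to each solution is nonincreasing. Thus
$$\|u(t)-u_\infty\|\le2\operatorname{dist}(u(t),\Gamma)\le2\Lambda\Delta/\sqrt t .$$
We have $s_N\ge(8\Lambda/\delta)^2$ for some $N$ polynomial in $L$ and $1/\delta$. For this $N$, $\|p_N-u_\infty\|\le\delta\Delta/2$.

Each proximal step is a convex quadratic program in $(x,q)\in C\times Q$. Round its result within $\delta\Delta/(2N)$, which requires polynomially many bits. Proximal mappings are nonexpansive, so the accumulated error is at most $\delta\Delta/2$. ∎

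We now show that the iteration can carry out an exponentially long computation and then travel almost the full radius in (1.4), in a direction determined by the answer.

**Theorem 3.4** *Let $\rho\in(0,4)$ be rational, let $\delta\in(0,1)$, and let $J:\{0,1\}^*\to\{1,\dots,k\}$ be computable in time $2^{O(|w|+1)}$. There are integers $d,d'$ and a polynomial time map from words $w$ to box instances of length $O(|w|+1)$, with $A\in\mathbb Q^{d'\times d}$, having the following properties. Here $e_0,\dots,e_k$ are the first $k+1$ coordinate vectors of $\mathbb R^d$.*

(i) *The data $A,C,Q$ depend on $w$ only through $|w|$. Moreover, $0\in\Gamma$ and $\|x_0-e_0\|\le\delta2^{-|w|}$.*

(ii) *The limit of Algorithm 3.1 with $\rho_n\equiv\rho$ satisfies*
$$\Big\|x_\infty-\frac{\sqrt\rho}{2}\,e_{J(w)}\Big\|\le\delta .$$

The idea is as follows. A slowly decreasing coordinate $m$ supplies most of the residual and keeps the step size large. Meanwhile, two tiny registers compute $j=J(w)$ and amplify the answer. The answer makes the iterates bounce between the walls of a thin wedge along the $e_j$ axis. Each bounce adds nearly its squared length to the square of the $e_j$ coordinate and subtracts nearly $4/\rho$ times as much from $m^2$.

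*Proof* We divide the proof into five steps.

**Step 1. Construction.** Put $\omega=\rho/2$. Choose a rational $\kappa>0$ such that $\varepsilon:=\sqrt\omega/\kappa\le\delta/6$. For $m>0$ and $y\ge0$, define
$$U=\tfrac12\big(\sqrt{y^2+4\varepsilon^2m^2}-y\big),\qquad S=U+y,\qquad T=S+\omega U .$$
Then
$$\kappa^2SU=\omega m^2,\qquad 0<U\le\varepsilon m,\qquad U\le S<T. \tag{3.3}$$

Take $W$, $v_n$ and $n_*$ from Lemma 2.3. Let $\theta>0$ be a small rational number. In the estimates below, the constants in $O(\cdot)$ depend only on $\rho$, $\kappa$ and the machine for $J$. We impose finitely many smallness conditions on $\theta$, all independent of $w$.

The function $\varphi(t)=\kappa^2U(1,t)$ is convex and satisfies
$$\varphi(t)=\int_0^\infty(s-t)_+\varphi''(s)\,ds\quad(t\ge0),\qquad\int_0^\infty(1+s)\varphi''(s)\,ds<\infty .$$
Also $U(m,y)=mU(1,y/m)$. Riemann sums therefore give finitely many positive rationals $a_l,b_l$ such that $\sum_l(a_l+b_l)=O(1)$ and
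$$\Big|\sum_l(a_lm-b_ly)_+-\kappa^2U(m,y)\Big|\le\theta\qquad(0<m\le1,\ y\ge0). \tag{3.4}$$

Let $\Pi$ be the projection onto the first $k$ coordinates of $\mathbb R^D$, and put
$$G=2\kappa^2,\qquad\tau_*=\frac{\omega}{\theta^2},\qquad\gamma=G\tau_*,\qquad M=\frac{W}{\gamma\tau_*}+G\Pi .$$
For small $\theta$, we have $\|M\|\le G+1$ and $\gamma\ge2$. Once $\theta$ is fixed, let $\eta=2^{-K(|w|+1)}$, where the integer $K\geq1$ is so large that
$$(n_*+1)\eta^2\le\theta^4\quad\text{for all } w. \tag{3.5}$$

The unknown is $x=(X,\eta Z)$, where
$$X=(m,y_1,\dots,y_k),\qquad Z=(s,p_1,\dots,p_k,V^0,V^1),\qquad V^0,V^1\in\mathbb R^D .$$
We call $V^0$ and $V^1$ the registers. The box $C$ requires all coordinates to be nonnegative and all entries of the registers to be at most $\theta^2$. The remaining constraints require the following expressions to be nonpositive:
$$m+\theta s, \tag{3.6}$$
$$MV^e-V^{1-e},\qquad (G+2)\langle\mathbf 1,V^e\rangle\qquad(e=0,1), \tag{3.7}$$
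$$\theta^2(a_lm-b_ly_i)-\theta^{-2}p_i+\theta^{-1}(V^0_i-\theta^2)\qquad(1\le i\le k,\ \text{all } l), \tag{3.8}$$
$$\kappa(p_i-y_i)\qquad(1\le i\le k). \tag{3.9}$$
Write this system as $B_1X+B_2Z\le b$, and set
$$A=[\,\eta B_1\ \ B_2\,],\qquad Q=\{q:q\le\eta b\}.$$
Start from $m=1$ and $V^0=\theta^3v_0$, with all other coordinates zero. Every point with $m=0$, $y_i\ge0$ and $Z=0$ is a solution. Assertion (i) and the claims about size follow.

With $R=(B_1X+B_2Z-b)_+$, one iteration has step size
$$\tau=\frac{\omega\|R\|^2}{\|B_2^{\mathsf T}R\|^2+\eta^2\|B_1^{\mathsf T}R\|^2} \tag{3.10}$$
and consists of the updates
$$X\leftarrow X-\eta^2\tau B_1^{\mathsf T}R,\qquad Z\leftarrow Z-\tau B_2^{\mathsf T}R,$$
followed by clipping each coordinate to its interval. We refer to the entries of $B_1^{\mathsf T}R$ and $B_2^{\mathsf T}R$ as gradient components.

All coefficients of $m$ and $s$ are nonnegative, so $m\le1$ and $s=0$ throughout. For small $\theta$, it follows that
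$$\text{the constraints (3.8) with index } i \text{ hold whenever } V_i^0\le\theta^2/2. \tag{3.11}$$

**Step 2. The registers.** Suppose that $V^e=v$, $V^{1-e}=0$ and $\tau\ge1/G$. We claim that the next iterate has
$$V^e=0,\qquad V^{1-e}=\min\{\theta^2\mathbf 1,\ \tau(Mv)_+\}. \tag{3.12}$$

The constraints (3.7) with index $1-e$ hold. Those with index $e$ contribute $-(Mv)_+$ to the gradient in $V^{1-e}$, and they contribute
$$M^{\mathsf T}(Mv)_++(G+2)^2\|v\|_1\mathbf 1$$
to the gradient in $V^e$. Each entry of the latter vector is at least $\big((G+2)^2-\|M\|^2\big)\|v\|_1\ge G\|v\|_1$.

If $e=1$, the constraints (3.8) contribute nothing, by (3.11). If $e=0$, their contribution is nonnegative in $V^0$ and zero in $V^1$. In either case $V^e$ is clipped to zero, and (3.12) follows.

**Step 3. Computation and amplification.** Put $j=J(w)$ and
$$\pi_n=\prod_{i<n}\frac{\tau_i}{\tau_*},\qquad \alpha_n=\pi_n\,\theta^3\gamma^{-\min\{n,\,2n_*-n\}} .$$
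We prove by induction that the following statements hold for $0\le n\le2n_*$:

- all $y_i$ and $p_i$ vanish, $m\ge1-\varepsilon$, and $1/2\le\pi_n\le2$;
- register $n\bmod2$ contains $\alpha_nv_{\min\{n,n_*\}}$, and the other register is zero.

They hold for $n=0$. Suppose that they hold up to some $n\le 2n_*$. The register entries are $O(\theta^3)$, so only (3.6) and (3.7) can be violated. By (3.10),
$$\tau_n=\frac{\omega\big(m^2+O(\alpha_n^2)\big)}{(\theta^2+\eta^2)m^2+O(\alpha_n^2)}=\tau_*\Big(1+O\Big(\frac{\eta^2+\alpha_n^2}{\theta^2}\Big)\Big). \tag{3.13}$$
Since $\gamma\ge2$, we have $\sum_{i\le n}\alpha_i^2=O(\theta^6)$. Together with (3.5), this gives
$$\pi_{n+1}=1+O(\theta^2),\qquad 1-m_{n+1}\le\eta^2\sum_{i\le n}\tau_i=O(\theta^2).$$

Moreover, $\tau_n\geq 1/G$, so (3.12) applies. By Lemma 2.3,
$$\tau_*(Mv_n)_+=\gamma^{-1}v_{n+1}\quad(n<n_*),\qquad \tau_*Mo_j=\gamma o_j .$$
For $n<2n_*$ the new entries are $O(\theta^3)$ and do not reach the upper bound $\theta^2$. This completes the induction.

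At the step $n=2n_*$, the new entry before clipping is $\pi_{n+1}\gamma\theta^3\ge G\omega\theta/2>\theta^2$. Hence $V^1=\theta^2o_j$ and $V^0=0$ at time $2n_*+1$. The following step again involves only (3.6) and (3.7), and it satisfies (3.13) with $\theta^2$ in place of $\alpha_n$. At time $2n_*+2$ we therefore have
$$V^0=\theta^2o_j,\qquad V^1=0,\qquad p_1=\dots=p_k=0,\qquad y_i=0\quad(i\ne j), \tag{3.14}$$
together with $y_j=0$ and $1-\varepsilon\le m\le1$.

**Step 4. A cycle of two iterations.** Suppose that (3.14) holds and that $(m,y):=(m,y_j)$ belongs to $\Omega=[\varepsilon,1]\times[0,1]$. On $\Omega$, the functions $U,S,T$ are bounded and bounded away from zero. We evaluate them at $(m,y)$. All errors below are uniform on $\Omega$, and $\eta\le\theta^2$ by (3.5).

In the first iteration, the constraints (3.9) hold, as do the constraints (3.8) with $i\ne j$. Those with $i=j$ have residuals $\theta^2(a_lm-b_ly)_+$. Thus $\|R\|^2=m^2+O(\theta)$. By (3.4), the gradient component in $p_j$ is $-\kappa^2U+O(\theta)$. The component in $m$ is $m+O(\theta)$, and all other components are $O(\theta)$. By (3.10) and (3.3), the step size is
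$$\tau'=\frac{\omega m^2}{\kappa^4U^2}+O(\theta)=\frac{S}{\kappa^2U}+O(\theta)\ge\frac1G .$$
After this iteration,
$$p_j=S+O(\theta),\qquad V^0=0,\qquad V^1=\theta^2o_j .$$
The coordinate $m$ has decreased by $\eta^2(\tau'm+O(\theta))$, and $y_j$ has increased by $O(\eta^2\theta)$.

In the second iteration, all constraints (3.8) hold by (3.11). The constraint (3.9) with index $j$ has the positive residual $\kappa U+O(\theta)$. Up to errors $O(\theta)$, the gradient components in $p_j$, $y_j$ and $m$ are $\kappa^2U$, $-\kappa^2U$ and $m$, and all others vanish. The step size is
$$\tau''=\frac{\omega(m^2+\kappa^2U^2)}{\kappa^4U^2}+O(\theta)=\frac{T}{\kappa^2U}+O(\theta)\ge\frac1G .$$
Before clipping, the new value of $p_j$ is
$$S-T+O(\theta)=-\omega U+O(\theta)<0,$$
so $p_j$ returns exactly to zero. No violated constraint in either iteration involves $p_i$ or $y_i$ with $i\ne j$. Hence (3.14) holds again.

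Let $(\tilde m,\tilde y)$ be the new values of $(m,y_j)$. By (3.3), $\omega m^2(\tau'+\tau'')=S(S+T)+O(\theta)$. Therefore
$$\tilde y-y=\eta^2\big(T+O(\theta)\big),\qquad\frac\omega2(\tilde m^2-m^2)=-\eta^2\big(S(S+T)+O(\theta)\big). \tag{3.15}$$

**Step 5. The limit.** Consider
$$E^-=y^2+\frac\omega2m^2,\qquad E^+=(y+2\varepsilon)^2+\frac\omega2m^2 .$$
By (3.15), their increments over one cycle, divided by $\eta^2$, differ by $O(\theta)$ from
$$2yT-S(S+T)=-(2-\omega)SU-2\omega U^2<0$$
and
$$2(y+2\varepsilon)T-S(S+T)\ge2T(2\varepsilon-U)\ge2\varepsilon T>0,$$
respectively. Both expressions are bounded away from zero on $\Omega$. For small $\theta$, each cycle therefore decreases $E^-$ and increases $E^+$.

In particular, $y^2\le\omega/2<1$ throughout, so the cycles continue as long as $m\ge\varepsilon$. Each cycle decreases $m^2$ by at least a fixed positive multiple of $\eta^2$. Thus some cycle ends, at a time $N$, with $m<\varepsilon$. At that time,
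$$y\le\sqrt{\omega/2},\qquad(y+2\varepsilon)^2\ge\frac\omega2\big((1-\varepsilon)^2-\varepsilon^2\big)\ge\frac\omega2(1-2\varepsilon)^2 .$$
Since $\sqrt{\omega/2}=\sqrt\rho/2<1$, we obtain $|y-\sqrt\rho/2|\le4\varepsilon$.

Finally, $ye_j\in\Gamma$, so (3.1) gives
$$\|x_\infty-ye_j\|\le\|x_N-ye_j\|\le\varepsilon+\eta\theta^2\le2\varepsilon .$$
As $6\varepsilon\le\delta$, assertion (ii) follows. This completes the proof. ∎

We can now prove the lower bound that matches Theorem 3.3. It uses the diagonal method of Hartmanis and Stearns [19]: the iteration simulates the proposed predictor and then moves away from its prediction.

**Theorem 3.5** *Let $\rho\in(0,4)$ be rational and let $0<c<\sqrt\rho/2$. There are integers $d,d'$ and a number $\beta>0$ such that no deterministic algorithm with running time $O(2^{\beta L})$ predicts the limit of Algorithm 3.1, with $\rho_n\equiv\rho$, with accuracy $c$ on all box instances with $A\in\mathbb Q^{d'\times d}$.*

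*Proof* Put $c_*=\sqrt\rho/2$. Choose $k$ and $\delta\in(0,1)$ such that
$$c_*\sqrt{1-1/k}-\delta>c(1+\delta). \tag{3.16}$$
The mean squared distance from a point $\hat x$ to $c_*e_1,\dots,c_*e_k$ is smallest at their centroid. Hence
$$\max_{1\le i\le k}\|\hat x-c_*e_i\|\ge c_*\sqrt{1-1/k}. \tag{3.17}$$
The maximum is attained at any index $i$ for which $\langle\hat x,e_i\rangle$ is least.

Fix a standard enumeration of Turing machines. For $w=1^i0^{n-i}$, simulate the $i$th machine on $w$ for $2^n$ steps. If it halts with an output in $\{1,\dots,k\}$, let $J(w)$ be that output. In all other cases, and for all other words, put $J(w)=1$. Then $J$ is computable in time $2^{O(|w|+1)}$. Apply Theorem 3.4 to $J$ and $\delta$. The resulting instances have fixed dimensions $d,d'$ and length at most $K_1(|w|+1)$ for some constant $K_1$. Put $\beta=1/(4K_1)$.

Suppose that a predictor as in the statement exists. Consider the machine which, given a word $w$ of length $n$, builds its instance, obtains the prediction $\hat x$, and outputs an index attaining the maximum in (3.17). Including the comparison of rational coordinates, it runs in time $O(2^{n/2})$.

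Let $i$ be the number of this machine, and take $w=1^i0^{n-i}$ with $n$ large. By the definition of $J$, its output on $w$ is $J(w)$. Theorem 3.4, (3.17) and (3.16) give
$$\|\hat x-x_\infty\|\ge\|\hat x-c_*e_{J(w)}\|-\delta>c(1+\delta).$$
But $0\in\Gamma$, so $\Delta\le\|x_0\|\le1+\delta$. This contradicts the accuracy of the predictor. ∎

**Corollary 3.6** *Fix a rational $\rho\in(0,4)$, and let $\rho_n\equiv\rho$. For every fixed $c>0$, the limit can be predicted with accuracy $c$ on polyhedral instances in time $2^{\operatorname{poly}(L)}$. For $c<\sqrt{\rho/8}$, prediction with accuracy $c$ is EXPTIME-hard, already on box instances of a fixed dimension.*

*Proof* By padding, there is an EXPTIME-complete language decidable in time $2^{O(|w|+1)}$. Apply Theorem 3.4 to its decision function, with $k=2$. The two target points are at distance $\sqrt{\rho/2}>2c$. For small $\delta$, a single prediction therefore decides the language.

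For the upper bound, (2.1) and Lemma 2.2(a) give $\|r(x)\|\le\Lambda\|A^*r(x)\|$ for all $x$. Define
$$\Psi(x)=\frac{\|r(x)\|^2A^*r(x)}{\|A^*r(x)\|^2},$$
with $\Psi=0$ where $r=0$. Recall that $r$ is $\Lambda$-Lipschitz. Along a segment on which $r\ne0$, the derivative of $\Psi$ has norm at most $2\Lambda^2+\Lambda^4$ almost everywhere. For a segment containing a zero of $r$, the bound $\|\Psi\|\le\Lambda\|r\|$ gives the same Lipschitz estimate between its endpoints. Thus the iteration map is $2^{\operatorname{poly}(L)}$-Lipschitz.

By (3.1) and Lemma 2.2(a), each iteration multiplies $\operatorname{dist}(x_n,\Gamma)$ by at most $1-2^{-\operatorname{poly}(L)}$. Moreover, $\|x_n-x_\infty\|\le2\operatorname{dist}(x_n,\Gamma)$. It therefore suffices to perform $N=2^{\operatorname{poly}(L)}$ iterations, rounding each to $N\cdot\operatorname{poly}(L)$ bits. The projections are computed by Lemma 2.2(b). ∎

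**Remark 3.7** The limit of the CQ algorithm with a fixed step size in $(0,2/\|A\|^2)$ depends nonexpansively on $x_0$. The self-adaptive limit has no modulus of continuity that is uniform over instances. Indeed, apply Theorem 3.4 to a function $J$ that takes all $k$ values on the words of each large length $n$. This gives $k$ starting points for one problem, all within $\delta2^{-n}$ of $e_0$, whose limits are at mutual distance at least $\sqrt{\rho/2}-2\delta$. Since the center in (1.4) is nonexpansive in $x_0$, inequality (3.17) also shows that the constant in (1.4) is optimal for every rational $\rho\in(0,4)$.

**Remark 3.8** The lower bounds apply to the algorithm of Moudafi and Thakur [2], which coincides with Algorithm 3.1 on our instances. They are worst-case statements about exact arithmetic, and the instances contain an exponentially small parameter $\eta$. The localization (1.4) allows a general $g$ but requires the first function to be an indicator. We do not determine the complexity at the single value $c=\sqrt\rho/2$.
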